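\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defini}{Definition}[section]

\begin{document}
\begin{frontmatter}

\title{Strong Nash equilibria and discounting: a folk theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aumann proved that the strong Nash equilibrium payoffs of an undiscounted repeated game form the $\beta$--core of the stage game. We show that this theorem fails under discounting, and we determine the set that replaces the $\beta$--core. We consider finite stage games with at least two actions per player, repeated with observed actions. For any number of players and any bound on the size of coalitions, the payoffs of $\eps$--strong equilibria converge, as the players become patient and then $\eps$ vanishes, to an explicit semialgebraic set, which we call the nested core. Points that satisfy its inequalities strictly are payoffs of exact equilibria for patient players. On an open set of three--player games the $\beta$--core is nonempty, but no strong equilibrium exists at any discount factor. Next we consider games with three or more players in which pairs can collude with secret transfers at fixed positive rates. We characterize, up to boundary cases, the payoffs that resist such collusion exactly and in every subgame. Finally, whereas strong equilibria of generic one--shot games are pure, we exhibit an open set of stage games in which patient players have strong equilibria, none of them in pure strategies.
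\end{abstract}

\end{frontmatter}

\section{Introduction}

A strategy profile is a \emph{strong Nash equilibrium} if no coalition has a deviation that benefits all its members, and it is \emph{$k$--strong} if this holds for the coalitions of at most $k$ players. In a game played once, randomization does almost nothing for the existence of these equilibria. Dubey~\cite{Du} shows that strong equilibria of generic finite games are pure. Braggion, Gatti, Lucchetti and Sandholm~\cite{BGLS} attach a vector of Karush--Kuhn--Tucker weights to each coalition, and deduce that 2--strong equilibria are already generically pure. They also describe the geometry of the two--player games that have a mixed strong equilibrium, and ask for a description with more players. We take up the corresponding questions for repeated games, the setting for which strong equilibrium was first defined. Which games have one, with which payoffs, and is randomization needed?

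The classical answers concern players who care only about realized long--run averages. Aumann~\cite{Au59,Au61} proves, allowing correlated play, that the strong equilibrium payoffs are then the $\beta$--core of the stage game. Rubinstein~\cite{Ru} treats coalitions that cannot correlate, and shows that requiring strong equilibrium in every subgame does not change the payoffs. For individual deviations, the folk theorem carries over to patient players who discount~\cite{FM86}. For coalitional deviations much less is known. Hornia\v{c}ek~\cite{Ho} studies approximations of strong perfect equilibrium under discounting. Ali and Liu~\cite{AL} prove discounted folk theorems for a different concept, in which a coalition blocks for one period at a time and its membership is publicly observed. We know of no earlier characterization for strong Nash equilibrium itself with discounting and three or more players.

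Our main result is such a characterization, for finite stage games with observed actions and at least two actions per player. Give each proper coalition $C$ a probability vector $\lambda_C$ on its members. An efficient payoff $v$ belongs to the \emph{nested core} if the weights can be chosen so that, for each proper coalition $D$,
\[
\theta\cdot v\ \ge\ \min_{x_{-D}}\max_{a_D}\ \theta\cdot u(a_D,x_{-D})
\qquad\text{for all }\theta\in\operatorname{conv}\{\lambda_C: C\supseteq D\}.
\]
Theorem~\ref{main} shows that these payoffs are exactly the limits of $\eps$--strong equilibrium payoffs, as the discount factor tends to one and $\eps$ to zero. The limit is the same if the $\eps$--equilibrium condition is imposed in every subgame. When the inequalities are strict, $v$ is the payoff of an exact strong equilibrium for patient players. The theorem also covers $k$--strong equilibria for every $k$.

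The $\beta$--core involves only the vectors $\theta=\lambda_D$. The other vectors appear because the players in $D$, who have been seen to deviate, may have partners who have not. A punishment of $D$ can enrich these partners. If only long--run averages count, whatever the partners collect before they reveal themselves is irrelevant. Under discounting, a coalition can use the punishment to transfer utility among its members. The effect is large. Theorem~\ref{king} gives an open set of $2\times2\times2$ games that have a nonempty $\beta$--core and no 2--strong equilibrium at any discount factor.

We also study exact equilibrium in every subgame, for three or more players and pairs that transfer utility secretly at fixed positive rates. Theorem~\ref{pairs} gives inequalities that every equilibrium payoff satisfies. For patient players their strict form is sufficient at interior feasible payoffs. Here the rigidity of mixed equilibria found in~\cite{BGLS} has a cost, since it makes random threats against pairs less effective. It does not eliminate them: on an open set of stage games, patient players have strong equilibria, and all of these use randomization (Corollary~\ref{mixed}).

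Our constructions use Blackwell's approachability argument~\cite{Bl}, statistical tests of the kind common in repeated games~\cite{Ra,Go} (see~\cite{AGHSS} on identifying a single deviator), and self--generation on a smooth set~\cite{APS,FLM}. The new ingredients are the nested inequalities, a way for a coalition to draw lots among its subcoalitions without exposing itself, and continuation payoffs that make mixing optimal for all pairs at once.

\section{Preliminaries}

The \emph{stage game} $\Gamma=(N,A,u)$ has players $N=\{1,\dots,n\}$ with $n\ge2$, finite action sets $A_i$ with $|A_i|\ge2$, and payoffs $u:A=\prod_iA_i\to\R^n$. Functions on $A$ are extended multilinearly to profiles $x$ of independent mixed actions. We write $S_i(x)$ for the support of $x_i$, and $x_{-D}$ for the mixed actions of the players outside $D$. The set of probability vectors in $\R^n$ supported in $C$ is $\Delta(C)$. Distances between payoff vectors, and between games, are in the maximum norm unless stated otherwise.

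Let $V=\operatorname{conv}u(A)$. A point $v\in V$ is \emph{efficient} if no $w\in V$ satisfies $w_i>v_i$ for all $i$.

In the repeated game $\Gamma_\delta$, with $0\le\delta<1$, the players observe all past actions but not the probabilities with which they were chosen. There is no public randomization and no communication. A profile $\sigma$ of behavior strategies yields
\[
U(\sigma)=(1-\delta)\,\E_\sigma\sum_{t\ge1}\delta^{t-1}u(a^t).
\]
Its continuation after a history $h$ is $\sigma|h$. By Kuhn's theorem, a player's private lottery over finitely many strategies is equivalent to a behavior strategy.

\begin{defini}
Let $1\le k\le n$ and $\eps\ge0$. A profile $\sigma$ is an \emph{$(\eps,k)$--strong equilibrium} if there are no nonempty coalition $C$ with $|C|\le k$ and strategies $\tau_C=(\tau_i)_{i\in C}$ such that
\[
U_i(\tau_C,\sigma_{-C})>U_i(\sigma)+\eps\qquad\text{for all }i\in C.
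\]
It is \emph{$k$--strong} if this holds with $\eps=0$, and \emph{strong} if in addition $k=n$. An equilibrium of any of these kinds is \emph{perfect} if $\sigma|h$ is one for every history $h$.
\end{defini}

As in~\cite{BGLS}, the members of a coalition randomize independently. Our necessary conditions use only such deviations. The equilibria that we construct also resist correlated deviations, so the results hold under either convention.

Given $k$, let $\cC$ be the family of coalitions $C$ with $1\le|C|\le\min\{k,n-1\}$. For $D\in\cC$ and $\theta\in\R^n$, put
\[
m_D(\theta)=\min_{x_{-D}}\ \max_{a_D}\ \theta\cdot u(a_D,x_{-D}).
\]
A \emph{weight system} is a family $\lambda=(\lambda_C)_{C\in\cC}$ with $\lambda_C\in\Delta(C)$. It determines the polytopes
\[
\Lambda_D=\operatorname{conv}\{\lambda_C: C\in\cC,\ C\supseteq D\}.
\]

\begin{defini}
The \emph{nested $k$--core} $\cK_k$ is the set of points $v\in V$, required to be efficient if $k=n$, for which some weight system satisfies
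\begin{equation}\label{core}
\theta\cdot v\ge m_D(\theta)\qquad\text{for all }D\in\cC\text{ and }\theta\in\Lambda_D.
\end{equation}
The set $\cK_k^+$ is defined in the same way with strict inequalities.
\end{defini}

The set $\cK_k$ is compact, and it is semialgebraic by the Tarski--Seidenberg theorem. For $k=1$ it is the usual set of feasible and individually rational payoffs.

We shall use three known facts.
\begin{itemize}
\item[(F1)] Let $v\in V$ and $\eta>0$. For all $\delta$ close to one, some sequence of action profiles has discounted payoff $v$ and has all its continuation payoffs within $\eta$ of $v$ (\cite{FM91}; see also \cite[Lemma 3.7.2]{MS}).
\item[(F2)] Let $f:A\to\R$, $i\in N$ and $m=\min_{x_{-i}}\max_{a_i}f(a_i,x_{-i})$. There is a profile $x$ such that $f(a_i,x_{-i})\le m$ for all $a_i$, and $f(a_j,x_{-j})=m$ for all $j\ne i$ and $a_j\in S_j(x)$. This is a team--maxmin equilibrium, whose existence is proved in~\cite{SK}.
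\item[(F3)] Among the one--shot games of a given size, those having a 2--strong equilibrium that is not pure form a null set \cite[Theorem 4.1]{BGLS}.
\end{itemize}

\section{Strong Nash equilibria in discounted games}

A positive affine transformation applied to all payoffs changes nothing of substance. Thus in the first three subsections we assume that $u(a)\in[0,1]^n$. In particular, $|m_D(\theta)-m_D(\theta')|\le\|\theta-\theta'\|_1$.

\subsection{Necessary conditions}

If the set of payoffs that a coalition can reach were convex, its weights could be obtained by separation. With independent randomization this set need not be convex. Nor can the members first exchange signals to agree on a plan, since that may expose all of them. We therefore let the date of a deviation identify the plan.

\begin{prop}\label{nec}
For every $\eta>0$ there is $\delta_0<1$ with the following property. If $\delta\ge\delta_0$ and $v$ is the payoff of an $(\eps,k)$--strong equilibrium $\sigma$ of $\Gamma_\delta$, then some weight system satisfies
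\[
\theta\cdot v\ge m_D(\theta)-\eps-4\eta\qquad\text{for all }D\in\cC\text{ and }\theta\in\Lambda_D.
\]
\end{prop}

\begin{proof}
Let $\Theta\subset\Delta(N)$ be a finite $\eta$--net for the norm $\|\cdot\|_1$. List the elements of $\cC\times\Theta$ as $(D_s,\theta_s)$, $s=1,\dots,R$. Choose $L$ with $R\,2^{-L}\le\eta$, and then $\delta_0$ with $1-\delta_0^{RL}\le\eta$. Call the periods $(s-1)L+1,\dots,sL$ \emph{window $s$}.

Step 1. We define one deviation for each $s$. Pick a leader $i_s\in D_s$. He has at least $2^L$ sequences of $L$ actions. So there is one, $c_s$, that he plays in window $s$ with probability at most $2^{-L}$ under $\sigma$. We say that window $s$ \emph{fires} if he plays $c_s$ in it.

The profile $\tau^s$ agrees with $\sigma$ except in two respects. In window $s$ the leader plays $c_s$. At each history $h$ after that window, $D_s$ plays an action profile maximizing $\theta_s\cdot u(\,\cdot\,,\sigma_{-D_s}(h))$. Only members of $D_s$ deviate, and $w^s=U(\tau^s)$ satisfies
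\begin{equation}\label{myopic}
\theta_s\cdot w^s\ge\delta^{RL}m_{D_s}(\theta_s)\ge m_{D_s}(\theta_s)-\eta .
\end{equation}

Step 2. Fix $C\in\cC$, let $I=\{s:D_s\subseteq C\}$, and let $\pi$ be a probability vector on $I$. We show that $C$ can reach a payoff within $\eta$ of $\sum_s\pi_sw^s$ by independent randomization.

For each $s\in I$, player $i_s$ privately tosses a coin whose probability of heads is $\pi_s/\sum_{r\in I,\,r\ge s}\pi_r$, where $0/0=0$. The coins are independent, so the first head has index $s$ with probability $\pi_s$. Until some window in $I$ has fired, the members of $C$ follow $\sigma$, except that $i_s$ plays $c_s$ in window $s$ if coin $s$ shows heads. Once a first window $r\in I$ has fired, they follow $\tau^r$ forever. Each member needs only his own coins and the public history.

Condition on the first head having index $s$. The play then agrees with that of $\tau^s$, unless an earlier window fires while everybody is following $\sigma$. That event has probability at most $R\,2^{-L}\le\eta$, which proves the claim.

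Step 3. By Step 2 and the equilibrium condition, every $\pi$ satisfies
\[
\min_{i\in C}\ \sum_{s\in I}\pi_s(w^s_i-v_i)\le\eps+\eta .
\]
The minimax theorem gives $\lambda_C\in\Delta(C)$ such that
\begin{equation}\label{sep}
\lambda_C\cdot(w^s-v)\le\eps+\eta\qquad\text{whenever }D_s\subseteq C.
\end{equation}
This defines a weight system. Given $D\in\cC$ and $\theta\in\Lambda_D$, take $s$ with $D_s=D$ and $\|\theta-\theta_s\|_1\le\eta$. The vector $w^s$ does not depend on $C$, so we may average (\ref{sep}) over the coalitions $C\supseteq D$. With (\ref{myopic}) this gives
\[
\theta\cdot v\ge\theta\cdot w^s-\eps-\eta\ge\theta_s\cdot w^s-\eps-2\eta\ge m_D(\theta)-\eps-4\eta.\qedhere
\]
\end{proof}

\subsection{Punishing a coalition whose members are unknown}

The next lemma provides a single punishment that works against every coalition containing the known deviators. Hidden members take part in the punishment, and they may bias their mixed actions or correlate them with those of their partners.

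\begin{lemma}\label{punish}
There is a constant $M$, depending only on $n$, with the following property. Let $v\in V$, $\gamma\in[0,1]$ and a weight system satisfy $m_D(\theta)\le\theta\cdot v-\gamma$ for all $D\in\cC$ and $\theta\in\Lambda_D$. For every $D_0\in\cC$ and $T\ge1$ there is a $T$--period strategy profile such that
\begin{equation}\label{bound}
\E\sum_{t=1}^T\lambda_C\cdot(u(a^t)-v)\le-\gamma T+MT^{2/3}
\end{equation}
whenever $D_0\subseteq C\in\cC$ and the players outside $C$ follow the profile. The behavior of $C$ is arbitrary and may be correlated.
\end{lemma}

\begin{proof}
The players keep track of a set $D_t$ of accused players, numbers $y^t_B$ for $B\in\cC$, and vectors $z_j^t\in\R^n$ for $j\in N$. Initially $y^0_B=0$ and $z^0_j=0$.

In period $t$, let $D=D_{t-1}$. If $D\notin\cC$, everybody plays a fixed action and nothing is updated. Otherwise, take a probability vector $\alpha$ on $\{B\in\cC:B\supseteq D\}$ proportional to the positive parts $(y_B^{t-1})^+$, or uniform if these all vanish. Put $\theta=\sum_B\alpha_B\lambda_B\in\Lambda_D$. The players outside $D$ use a fixed profile $x_{-D}$ attaining $m_D(\theta)$, and those in $D$ are prescribed fixed actions.

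Once $a=a^t$ is observed, write $D[j]=D\cup\{1,\dots,j\}$ and put
\[
r^t=u(a_D,x_{-D}),\qquad
d^t_j=u(a_{D[j]},x_{-D[j]})-u(a_{D[j-1]},x_{-D[j-1]}).
\]
Then $u(a^t)=r^t+\sum_jd_j^t$, and $d_j^t=0$ for $j\in D$. The updates are
\begin{gather*}
y_B^t=y_B^{t-1}+\lambda_B\cdot(r^t-v)+\gamma,\qquad z_j^t=z_j^{t-1}+d_j^t,\\
D_t=D\cup\{j:\|z_j^t\|_\infty>T^{2/3}\}.
\end{gather*}

Step 1. We show that a player $j\notin C$ is rarely accused. As long as he is not accused, his action has law $x_j$ and is independent of the other current actions, given the past. Hence $d^t_j$ has conditional mean zero. After he is accused, $z_j^t$ stays constant. So each coordinate of $z_j^t$ is a martingale with increments in $[-1,1]$. By Doob's inequality, its absolute value ever exceeds $T^{2/3}$ with probability at most $T/T^{4/3}$. Therefore $D_T\not\subseteq C$ with probability at most $n^2T^{-1/3}$.

Step 2. We bound $y_C^T$ on the event $D_T\subseteq C$, on which every $D_t$ belongs to $\cC$. Let
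\[
\Phi_t=\sum_{B\in\cC,\ B\supseteq D_t}\big((y_B^t)^+\big)^2,\qquad b_B=y_B^t-y_B^{t-1}\in[-2,2].
\]
The sum $\sum_{B\supseteq D_{t-1}}(y_B^{t-1})^+b_B$ is a nonnegative multiple of $\theta\cdot(r^t-v)+\gamma$. This number is at most $m_D(\theta)-\theta\cdot v+\gamma\le0$. Since $((y+b)^+)^2\le(y^++b)^2$, and since enlarging the accused set only removes terms, we get $\Phi_t\le\Phi_{t-1}+4|\cC|$. Thus $y_C^T\le2\sqrt{|\cC|T}$.

Step 3. A vector $z_j^t$ stops changing when $j$ is accused, so $\|z_j^T\|_\infty\le T^{2/3}+1$. On the event $D_T\subseteq C$ we obtain
\[
\sum_{t=1}^T\lambda_C\cdot(u(a^t)-v)+\gamma T=y_C^T+\sum_j\lambda_C\cdot z_j^T\le2\sqrt{|\cC|T}+2nT^{2/3}.
\]
Outside this event the left side is at most $2T$. By Step 1, (\ref{bound}) holds with $M=2\cdot2^{n/2}+2n+2n^2$.
\end{proof}

\subsection{The folk theorem}

The two preceding results combine as follows.

\begin{thm}\label{main}
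Let $\Gamma$ be a finite game with at least two actions per player, and let $1\le k\le n$. For $v\in\R^n$ the following are equivalent.
\begin{itemize}
\item[(i)] $v\in\cK_k$.
\item[(ii)] There are $\delta_r\to1$, $\eps_r\to0$ and $(\eps_r,k)$--strong equilibria of $\Gamma_{\delta_r}$ whose payoffs converge to $v$.
\item[(iii)] For every $\eps>0$ there is a profile that, for all $\delta$ close to one, is a perfect $(\eps,k)$--strong equilibrium of $\Gamma_\delta$ with payoff within $\eps$ of $v$.
\end{itemize}
Moreover, every $v\in\cK_k^+$ is the payoff of an exact $k$--strong equilibrium of $\Gamma_\delta$ for all $\delta$ close to one.
\end{thm}

\begin{proof}
We first record an estimate. Divide time into blocks of $T$ periods, possibly after an initial segment of fewer than $T$ periods. Suppose that $|X_t|\le1$, that $|\beta|\le1$, and that the expected sum of the $X_t$ over each block is at most $\beta T$. Then
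\begin{equation}\label{abel}
(1-\delta)\,\E\sum_{t\ge1}\delta^{t-1}X_t\le\beta+4T(1-\delta).
\end{equation}
Indeed, the expected sum of $X_t-\beta$ over a block, discounted to the start of that block, is at most $2T(1-\delta^T)$. After normalization the blocks together contribute at most $2T(1-\delta)$, and so does the initial segment.

\emph{(iii) implies (ii)} trivially.

\emph{(ii) implies (i).} Since $V$ is closed, $v\in V$. Proposition~\ref{nec} gives weight systems that satisfy (\ref{core}) up to errors tending to zero. Any limit point of these systems satisfies (\ref{core}), because $m_D$ is continuous. Let $k=n$, and suppose that some $w\in V$ exceeds $v$ in every coordinate. By (F1) the grand coalition can obtain $w$ when $r$ is large, which contradicts (ii).

\emph{(i) implies (iii).} We may assume $\eps\le1$. Let $\eta=\eps/5$. Choose a cycle of $\ell$ action profiles whose average payoff is within $\eta$ of $v$. Choose a multiple $T$ of $\ell$ with $\ell+MT^{2/3}\le\eta T$.

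The profile $\sigma$ starts afresh in each block of $T$ periods. The players repeat the cycle until the first period in which a nonempty set $D_0$ of players departs from it. For the rest of the block they use the profile of Lemma~\ref{punish}, with $\gamma=0$ and with the remaining number of periods as horizon. If $D_0\notin\cC$ they use fixed actions instead.

Let $C\in\cC$ deviate after a history $h$, and consider a block that starts after $h$. In this block $D_0\subseteq C$ if a departure occurs. The cycles completed before any departure contribute at most $\eta T$ to the sum of the terms $\lambda_C\cdot(u(a^t)-v)$. The interrupted cycle, including the period of departure, contributes at most $\ell$. The punishment contributes at most $MT^{2/3}$ in expectation. So the expected sum is at most $2\eta T$.

Take $\delta$ with $4T(1-\delta)\le\eta$. By (\ref{abel}), the payoff $w$ of the deviation satisfies $\lambda_C\cdot w\le\lambda_C\cdot v+3\eta$. Applying (\ref{abel}) to $\pm(u_i(a^t)-v_i)$ under $\sigma|h$ shows that $U(\sigma|h)$ is within $2\eta$ of $v$. Hence some member of $C$ gains at most $5\eta=\eps$. If $k=n$, the efficiency of $v$ shows that in any deviation of $N$ some player gains at most $2\eta$.

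\emph{Exact equilibria.} Let $v\in\cK_k^+$. By compactness of the sets $\Lambda_D$, Lemma~\ref{punish} applies with some $\gamma>0$. Choose $T$ with $MT^{2/3}\le\gamma T/4$. Let $\delta$ be so close to one that $4T(1-\delta)\le\gamma/4$ and that (F1) gives a path with payoff $v$ and continuation payoffs within $\gamma/4$ of $v$.

The players follow this path until a nonempty set $D_0$ departs from it. From then on they play the $T$--period profile of Lemma~\ref{punish} for $D_0$, restarting it every $T$ periods. If $D_0\notin\cC$ they use fixed actions.

Let $C\in\cC$ deviate. By (\ref{abel}), its weighted payoff during the punishment is at most $\lambda_C\cdot v-\gamma/2$. Thus its weighted payoff from the period of departure on is at most
\[
\lambda_C\cdot v+(1-\delta)-\delta\gamma/2<\lambda_C\cdot v-\gamma/4,
\]
which is less than the path gives from that period on. So no deviation of $C$ raises $\lambda_C\cdot U$, and none benefits all its members. If $k=n$, the grand coalition cannot improve on the efficient point $v$.
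\end{proof}

Suppose that $k<n$ and that $v\in\cK_k$ is not efficient. Moving $v$ slightly toward a point of $V$ that is larger in every coordinate makes (\ref{core}) strict. Hence $v$ is a limit of exact $k$--strong equilibrium payoffs as $\delta\to1$. The limit sets of exact and approximate equilibria can therefore differ only at efficient points outside the closure of $\cK_k^+$.

\subsection{Comparison with the $\beta$--core}

An efficient $v\in V$ is in the \emph{$\beta$--core} if, for every proper coalition $C$, the other players have a correlated action against which no correlated action of $C$ gives every $i\in C$ more than $v_i$. Taking $\theta=\lambda_D$ in (\ref{core}) shows that $\cK_n$ is contained in the $\beta$--core. We now show that the two sets can differ even when the $\beta$--core needs only pure threats.

In the \emph{kingmaker game}, player 1 is a ruler who names player 2 or player 3 as his heir. At the same time, each of these two accepts the ruler or revolts. The payoffs are
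\[
\begin{array}{l|c|c}
 & \text{heir is 2} & \text{heir is 3}\\ \hline
\text{both revolt} & (0,5,1) & (0,1,5)\\
\text{at least one accepts} & (6,0,0) & (6,0,0)
\end{array}
\]

\begin{thm}\label{king}
Let $\Gamma$ be any game whose payoffs are within $1/20$ of those of the kingmaker game. Then the $\beta$--core of $\Gamma$ is nonempty, but for every $\delta\in[0,1)$ the game $\Gamma_\delta$ has no 2--strong equilibrium.
\end{thm}

\begin{proof}
\emph{The $\beta$--core.} The three outcomes of the kingmaker game average to $(2,2,2)$. So $\Gamma$ has an efficient payoff $v$ with every $v_i\ge2-1/20$. Against $\{1\}$, both others revolt. Against $\{2\}$ or $\{1,2\}$, player 3 accepts. Against $\{3\}$ or $\{1,3\}$, player 2 accepts. Against $\{2,3\}$, player 1 names 2. In each case a fixed member of the coalition gets at most $1+1/20$, whatever the coalition does. Thus $v$ is in the $\beta$--core.

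\emph{The discounted game.} A 2--strong equilibrium of $\Gamma_\delta$ would be a $(1/10,2)$--strong equilibrium $\sigma$ of the repeated kingmaker game. Let $v$ now be its payoff in that game, and let $q$ be the expected discounted frequency of the periods in which both 2 and 3 revolt. Then
\[
v_1=6(1-q),\qquad v_2+v_3=6q,\qquad\max\{v_2,v_3\}\le5q.
\]
By always revolting, players 2 and 3 get at least 1 each. Hence $5q\ge9/10$, that is, $q\ge0.18$. By symmetry we may assume $v_2\le3q$.

Suppose that player 1 always names 2 while the others follow $\sigma$, and let $q'$ be the resulting frequency. Player 1 gains at most $1/10$, so $q'\ge q-1/60\ge0.9\,q$.

Now let player 2 deviate as well. With probability $0.8\,q/q'$ he follows $\sigma_2$, and otherwise he always accepts. The frequency becomes $0.8\,q$. Player 1 gains $1.2\,q$. Player 2 receives $4q$, so he gains at least $q$. Both gains exceed $1/10$, a contradiction.
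\end{proof}

The last deviation does not depend on the use of a lottery. If $\delta\ge0.99$, player 2 can instead follow $\sigma_2$ up to a fixed date and accept afterwards. Postponing that date by one period raises the frequency by at most $0.01$. So some date gives a frequency in $[0.8\,q,\,0.8\,q+0.01]$, and both gains still exceed $1/10$.

The difficulty in this game is that the ruler cannot be punished without enriching a possible accomplice. It disappears if punishers can destroy their gains. Let $\Gamma^B$ be the game in which each player, besides choosing an action of $\Gamma$, may publicly burn $B$ units of his own payoff.

\begin{prop}
Let $v\in V$ be efficient, and suppose that each proper coalition $D$ has weights $\lambda_D\in\Delta(D)$ with $m_D(\lambda_D)<\lambda_D\cdot v$. For $B$ large enough, $v$ is a strong equilibrium payoff of $\Gamma^B_\delta$ for all $\delta$ close to one.
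\end{prop}

\begin{proof}
By continuity we may assume that each $\lambda_D$ is positive on $D$. Against $D$, let the other players use a profile attaining $m_D(\lambda_D)$ in $\Gamma$, and let them all burn. The $\lambda_D$--weighted payoff is then below $\lambda_D\cdot v$. Every proper coalition $C\supsetneq D$ contains a player who burns, so for large $B$ its weighted payoff is below $\lambda_C\cdot v$. Averaging gives (\ref{core}) strictly in $\Gamma^B$. Since $v$ remains efficient, Theorem~\ref{main} applies.
\end{proof}

\section{Setting with collusion by pairs in every subgame}

The exact equilibria of Theorem~\ref{main} need not be perfect. In this section we obtain exact perfection for $k=2$ and $n\ge3$. We fix a weight system in which, for every pair $P$, the vector $\lambda_P$ is positive on both members.

\begin{defini}
A profile $\sigma$ is \emph{$\lambda$--perfect} if, after every history, no coalition $C$ of one or two players has a deviation that raises $\lambda_C\cdot U$.
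\end{defini}

Such a profile is a perfect 2--strong equilibrium. The definition says that no pair can profit even with secret transfers at the rate given by $\lambda_P$. Equal weights correspond to transferable utility.

For a pair $P$ and a profile $x$, let $H_P(x)$ be the largest of the numbers
\[
\lambda_P\cdot u(a_P,x_{-P})\quad(a_P\text{ arbitrary}),\qquad
\lambda_P\cdot u(a_j,x_{-j})\quad(j\notin P,\ a_j\in S_j(x)).
\]
Put $\widehat m_P=\inf_xH_P(x)$. Clearly $\widehat m_P\ge m_P(\lambda_P)$. The conditions that replace (\ref{core}) are
\begin{equation}\label{perfect}
\begin{aligned}
\theta\cdot v&\ge m_{\{i\}}(\theta)&&\text{for all }i\in N\text{ and }\theta\in\Lambda_{\{i\}},\\
\lambda_P\cdot v&\ge\widehat m_P&&\text{for all pairs }P.
\end{aligned}
\end{equation}

By (F3), mixed 2--strong equilibria exist only in exceptional one--shot games. The next lemma constructs the exceptional games that continuation payoffs will have to reproduce.

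\begin{lemma}\label{local}
Let $v$ lie in the interior of $V$ in $\R^n$ and satisfy (\ref{perfect}) strictly. For every $\theta\in\R^n$ with $\|\theta\|_2=1$ there are a profile $x$ and a function $g:A\to\R^n$ such that
\begin{itemize}
\item[(a)] $g(x)=0$;
\item[(b)] $\lambda_C\cdot g(a_C,x_{-C})\le0$ for all $C\in\cC$ and all $a_C$;
\item[(c)] $\theta\cdot(v+g(a)-u(a))>0$ for all $a\in A$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f=\theta\cdot u$. Let $Q_i$ be the convex cone generated by the vectors $\lambda_C$ with $i\in C$, and let $D=\{i:\theta\in Q_i\}$.

Step 1. We show that either $|D|\le1$, or $D$ is a pair and $\theta$ is a positive multiple of $\lambda_D$. For $P=\{i,j\}$ consider the linear form $w\mapsto(\lambda_P)_jw_i-(\lambda_P)_iw_j$. It vanishes at $\lambda_P$, is positive at the other generators of $Q_i$, and is negative at the other generators of $Q_j$. Thus $Q_i\cap Q_j$ is the ray through $\lambda_P$. Every nonzero element of $Q_l$ has a positive $l$--th coordinate. Hence, if $\theta$ lies on that ray, then $D=P$.

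Step 2. We choose $x$. Define $A'_j=A_j$ for $j\in D$ and $A'_j=S_j(x)$ for $j\notin D$, and let $A'=\prod_jA'_j$. Partition $N$ into \emph{cells}: the set $D$, if it is nonempty, and the singletons outside $D$. We can choose $x$ so that
\begin{equation}\label{cells}
f(a_B,x_{-B})<\theta\cdot v\qquad\text{for every cell }B\text{ and }a_B\in A'_B.
\end{equation}
If $D=\emptyset$, take a pure profile minimizing $f$, and use that $v$ is interior. If $D=\{i\}$, use (F2) and the first line of (\ref{perfect}), which is homogeneous in $\theta$. If $D$ is a pair, use Step 1 and the second line of (\ref{perfect}).

Step 3. We construct $\varphi:A'\to\R$ such that $\varphi>f-\theta\cdot v$ and
\begin{equation}\label{marg}
\varphi(a_B,x_{-B})=0\qquad\text{for every cell }B\text{ and }a_B\in A'_B.
\end{equation}
Take $c<\theta\cdot v$ larger than all the left sides in (\ref{cells}), and put $\mu=c-f(x)>0$. For each cell $B$, the function $\psi_B(a_B)=(c-f(a_B,x_{-B}))/\mu$ is positive and has mean one under $x_B$. Therefore
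\[
\varphi(a)=f(a)-c+\mu\prod_B\psi_B(a_B)
\]
has both properties. Averaging (\ref{marg}) within a cell gives $\varphi(a_j,x_{-j})=0$ for all $j$ and $a_j\in A'_j$.

Step 4. We define $g$ on $A'$. For a pair $P$, let $\varphi_P(a_P)=\varphi(a_P,x_{-P})$. By Step 3, averaging $\varphi_P$ over either argument according to $x$ gives zero.

Suppose that $\varphi_P\not\equiv0$. Then $P\ne D$, by (\ref{marg}). Also $D\ne\emptyset$, since otherwise $A'$ is a single profile and $\varphi=0$. So $\theta$ is nonnegative, and by Step 1 it is not parallel to $\lambda_P$. Choose $z_P\in\R^n$ with $\theta\cdot z_P=1$ and $\lambda_P\cdot z_P=0$. For $a\in A'$ put
\[
g(a)=\varphi(a)\,\theta+\sum_{P:\ \varphi_P\not\equiv0}\varphi_P(a_P)\,(z_P-\theta).
\]
Then $\theta\cdot g=\varphi$, which gives (c) on $A'$.

Fix a pair $P$ and $a_P\in A'_P$. Every other pair has a member outside $P$, so its term averages to zero under $(a_P,x_{-P})$. Hence $g(a_P,x_{-P})$ equals $\varphi_P(a_P)z_P$, or zero if $\varphi_P\equiv0$. In both cases it is orthogonal to $\lambda_P$. Averaging further gives $g(a_j,x_{-j})=0$ for $a_j\in A'_j$, and $g(x)=0$. This proves (a), and it proves (b) when $a_C\in A'_C$.

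Step 5. We define $g$ outside $A'$. For $j\notin D$, separate $\theta$ from the closed cone $Q_j$. This gives $\zeta_j$ with $\theta\cdot\zeta_j>0$ and $\lambda_C\cdot\zeta_j\le0$ for all $C\in\cC$ containing $j$. For $a\notin A'$, let $j(a)$ be the first player $j$ with $a_j\notin A'_j$. Note that $j(a)\notin D$. Put $g(a)=L\zeta_{j(a)}$, with $L>0$ large enough for (c).

If $a_C\notin A'_C$, every profile $a$ in the support of $(a_C,x_{-C})$ lies outside $A'$ and has $j(a)\in C$. This proves the remaining case of (b).
\end{proof}

\begin{thm}\label{pairs}
Let $n\ge3$, and let each pair give positive weight to both its members.

For every $\delta$, the payoff of a $\lambda$--perfect profile of $\Gamma_\delta$ satisfies (\ref{perfect}).

Conversely, let $v$ lie in the interior of $V$ in $\R^n$ and satisfy (\ref{perfect}) strictly. Then $v$ is the payoff of a $\lambda$--perfect profile of $\Gamma_\delta$ for all $\delta$ close to one.
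\end{thm}

\begin{proof}
\emph{Necessity.} Let $\sigma$ be $\lambda$--perfect with payoff $v$, and let $\theta\in\Lambda_{\{i\}}$. By maximizing $\theta\cdot u$ in each period, player $i$ produces a payoff vector $w$ with $\theta\cdot w\ge m_{\{i\}}(\theta)$. This deviation is available to every $C\in\cC$ containing $i$, so $\lambda_C\cdot w\le\lambda_C\cdot v$ for each of them. Averaging gives the first line of (\ref{perfect}).

Now fix a pair $P$ and let $\nu=\inf_h\lambda_P\cdot U(\sigma|h)$. At a history $h$, put
\[
x=\sigma(h),\qquad G(a)=(1-\delta)u(a)+\delta U(\sigma|h,a),\qquad w=G(x)=U(\sigma|h).
\]
For every $a_P$ we have $\lambda_P\cdot G(a_P,x_{-P})\le\lambda_P\cdot w$.

Let $j\notin P$, and let $C\in\cC$ contain $j$. The numbers $\lambda_C\cdot G(a_j,x_{-j})$ are at most $\lambda_C\cdot w$, and their mean under $x_j$ equals $\lambda_C\cdot w$. So equality holds for each $a_j\in S_j(x)$. The $n$ vectors $\lambda_C$ with $j\in C$ span $\R^n$, since the weights are positive. Therefore $G(a_j,x_{-j})=w$ for $a_j\in S_j(x)$.

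Since $\lambda_P\cdot G\ge(1-\delta)\lambda_P\cdot u+\delta\nu$, these two observations give
\[
\lambda_P\cdot w\ge(1-\delta)H_P(x)+\delta\nu\ge(1-\delta)\widehat m_P+\delta\nu .
\]
Taking the infimum over $h$ yields $\nu\ge\widehat m_P$, and hence $\lambda_P\cdot v\ge\widehat m_P$.

\emph{Sufficiency.} In Lemma~\ref{local}, conditions (a) and (b) do not involve $\theta$, and (c) is open in $\theta$. By compactness of the unit sphere, there are $r>0$ and a finite family of pairs $(x,g)$ satisfying (a) and (b) such that, for each unit vector $\theta$, one of them satisfies
\begin{equation}\label{slack}
\theta\cdot(v+g(a)-u(a))\ge2r\qquad\text{for all }a\in A.
\end{equation}
Let $W$ be the closed Euclidean ball with center $v$ and radius $r$. Write each $w\in W$ as $v-\rho\theta$, with $\|\theta\|_2=1$ and $0\le\rho\le r$, and assign to it a pair $(x_w,g_w)$ satisfying (\ref{slack}). With $\kappa=(1-\delta)/\delta$, define
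\[
F(w,a)=w+\kappa\,(w+g_w(a)-u(a)).
\]
The vector in parentheses has inner product at least $2r-\rho\ge r$ with $\theta$. Its Euclidean norm is at most some $R$ independent of $w$, $a$ and $\delta$. Hence
\[
\|F(w,a)-v\|_2^2\le\rho^2-2\kappa\rho r+\kappa^2R^2 .
\]
The right side is convex in $\rho$. For $\kappa\le\min\{r/R,\,2r^2/R^2\}$ it is at most $r^2$ at $\rho=0$ and at $\rho=r$. Thus $F(w,a)\in W$ for all $\delta$ close to one.

Define $\sigma$ by the states $w^1=v$ and $w^{t+1}=F(w^t,a^t)$, with $x_{w^t}$ played in period $t$. By construction,
\[
(1-\delta)u(a^t)+\delta w^{t+1}=w^t+(1-\delta)g_{w^t}(a^t).
\]
The states are bounded. So along every play that starts in a state $w$,
\[
(1-\delta)\sum_{t\ge1}\delta^{t-1}u(a^t)=w+(1-\delta)\sum_{t\ge1}\delta^{t-1}g_{w^t}(a^t).
\]
Take expectations. By (a), following $\sigma$ from state $w$ yields $w$. By (b), any deviation of $C\in\cC$ yields a weighted payoff of at most $\lambda_C\cdot w$. So $\sigma$ is $\lambda$--perfect with payoff $v$.
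\end{proof}

The number $\widehat m_P$ can exceed $m_P(\lambda_P)$. Let $P=\{1,2\}$, $A_1=A_2=\{0,1\}$ and $A_3=\{0,1,2\}$, and let $\lambda_P\cdot u$ be the indicator of $a_3=a_1+a_2$. Then $m_P(\lambda_P)=1/3$. If $x_3$ omits an action, then $H_P(x)\ge1/2$. Otherwise $H_P(x)$ is at least the largest of the probabilities $p_0,p_1,p_2$ of the values of $a_1+a_2$. If all three were below $4/9$, then $p_0p_2>4/81$, and independence would give $p_1\ge2\sqrt{p_0p_2}>4/9$. Thus $\widehat m_P\ge4/9$.

Finally, we show that the generic purity of strong equilibria does not survive repetition.

\begin{cor}\label{mixed}
There is a nonempty open set $\mathcal O$ of $2\times2\times2$ games with the following properties.
\begin{itemize}
\item[(i)] Almost every game in $\mathcal O$, played once, has no 2--strong equilibrium.
\item[(ii)] For $\Gamma\in\mathcal O$ and $\delta$ close to one, $\Gamma_\delta$ has a strong equilibrium, and it has a perfect 2--strong equilibrium.
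\item[(iii)] For $\Gamma\in\mathcal O$ and every $\delta$, no Nash equilibrium of $\Gamma_\delta$ is in pure strategies.
\end{itemize}
\end{cor}

\begin{proof}
Let $\mathcal O$ be a small neighborhood of Jordan's three--player matching pennies~\cite{Jo}, in which $A_i=\{-1,1\}$ and $u(a)=(a_1a_2,\ a_2a_3,\ -a_3a_1)$. In this game each player can get 1 in every period against pure strategies, while the three payoffs never sum to more than 1. This gap persists nearby, which proves (iii). For the same reason the one--shot games have no pure equilibrium, so (F3) gives (i).

The feasible set of Jordan's game is the tetrahedron with vertices $(1,1,-1)$, $(1,-1,1)$, $(-1,1,1)$ and $(-1,-1,-1)$. It contains $v=(1/4,1/4,1/4)$ in its interior. In the pair $\{i,i+1\}$, with indices modulo 3, give weight $1/8$ to $i$ and $7/8$ to $i+1$.

Let $x$ be the uniform profile. Then $u(a_j,x_{-j})=0$ for all $j$ and $a_j$, so $m_{\{i\}}(\theta)\le0$. Against $x_{i+2}$, player $i+1$ gets zero whatever the pair $\{i,i+1\}$ does, so $\widehat m_P\le1/8$ for every pair $P$. Thus $v$ satisfies (\ref{perfect}) with slack at least $1/8$. In nearby games $v$ is still interior and still satisfies (\ref{perfect}) strictly, so Theorem~\ref{pairs} gives a perfect 2--strong equilibrium. Any efficient $v'\ge v$ lies in $\cK_3^+$, so Theorem~\ref{main} gives a strong equilibrium.
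\end{proof}

By (iii), the perfect equilibrium in (ii) randomizes after some history. Its continuation from that history is a 2--strong equilibrium of $\Gamma_\delta$ that randomizes in the first period.

\section{Concluding remarks}

We have identified the limit of the approximate $k$--strong equilibrium payoffs of patient players, and shown that the points satisfying its inequalities strictly are attained by exact equilibria. The limit is described by one weight vector per coalition, subject to the condition that a threat against a coalition also works against every larger one. Because of this condition, Aumann's equivalence with the $\beta$--core fails under discounting on an open set of games.

Two questions remain open. The first is which efficient points of $\cK_k$ outside the closure of $\cK_k^+$ are limits of exact equilibrium payoffs. The second concerns exact perfection. Theorem~\ref{pairs} treats pairs with fixed weights, while in a general perfect $k$--strong equilibrium the coalitions can be larger and their weights can change with the history. Theorem~\ref{main} confines the limit payoffs of such equilibria to $\cK_k$, but we do not know which part of $\cK_k$ they fill.

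\end{document}
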